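# The Critical Slope Beyond Two Outcomes: Tight Loss Rates for Log-Type Scores

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent who is scored for a forecast, and who also wants the approval it triggers, inflates the forecast. For two outcomes, Lovén and Tarkoma showed that an approval rule can still sort agents perfectly once its slope may reach a critical value. Under regularity conditions, a relative shortfall $\zeta$ costs welfare of order $\zeta^3$. They left the multi-dimensional problem open. We identify the critical slope in every dimension for the log score and a class of smooth modifications, and show that the cubic law fails. Take the log score, a belief density bounded above and away from zero, and slope measured in total variation. With $d+1\ge3$ outcomes of distinct nonzero payoffs, the critical slope has a closed form and the optimal loss is $\Theta(\zeta^{d+3}/\ln(1/\zeta))$. Rules that never approve a bad type lose a further logarithmic factor. With three outcomes paying $-1$, $0$ and $\lambda>0$, the critical slope is infinite. A large slope budget $\Lambda$ then loses $\Theta(\Lambda^{-4\lambda})$, or $\Theta(\Lambda^{-3\lambda}/\ln^2\Lambda)$ without false approvals. The lower bounds cover all Lipschitz rules, monotone or not.

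## 1 Introduction

An action submitted for approval can usually end in more than two ways. It may succeed, fail mildly, fail badly, or change nothing. An overseer who cares about these differences asks for a distribution over outcomes, scores it, and uses it to decide whether the agent may act. The agent then chooses both how far to distort its report and in which direction.

The direction matters to the overseer as well. If the approval rule may change only at a bounded rate, she can steer the distortion toward directions that need less slope. Steering requires changing the payoffs of agents near the break-even point, and so creates screening errors of its own. We determine the order of that cost.

### 1.1 The Primitive and the Open Question

We use the oversight game of Lovén and Tarkoma [11], which builds on Boutilier's self-interested expert [2]. With two outcomes and a strictly feasible prize, they prove that a $\Lambda$-Lipschitz rule can screen perfectly exactly when $\Lambda$ reaches a finite critical slope $\Lambda_c$ [11, Theorem 4.8]. Under smoothness and monotonicity hypotheses, the loss at $\Lambda=(1-\zeta)\Lambda_c$ has order $\zeta^3$, and a rule with no false approvals achieves that order [11, Proposition 4.11].

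Their Appendix B poses three questions about $d$-dimensional reports. Does the critical slope have a closed form? Does it reduce to the slope of their Bregman ramp at the reserve? Does the cubic law persist? For the log score, in the setting of the abstract, the answers are yes, yes and no.

### 1.2 Contributions

**Straight chords determine the critical slope.** For every log-type score (Definition 2.1) and every norm, $\Lambda_c$ is the steepest chord from the ramp to the reserve surface (Theorem 3.1). This extends the scalar argument directly.

**The loss has a dimension-dependent exponent and a logarithm.** When the slope required at the reserve has a regular peak (Definition 3.2), the optimal loss has order $\zeta^\alpha/\ln(1/\zeta)$. The exponent $\alpha>3$ is set by the face of the simplex containing the peak (Theorem 3.3). The main step is a lower bound that trades false rejections against false approvals. It shows that every rule of optimal order must approve some bad types.

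**One neutral outcome can make every slope insufficient.** Adding an outcome of zero payoff to the binary log-score game makes $\Lambda_c$ infinite. The loss then decays as a power of the budget, with an exponent set by the payoffs (Theorem 3.6).

| Setting | Optimal loss | Without false approvals |
|---|---|---|
| Two outcomes [11] | $\zeta^3$ | $\zeta^3$ |
| Log score, total variation, $d+1\ge3$ distinct nonzero payoffs | $\zeta^{d+3}/\ln(1/\zeta)$ | $\zeta^{d+3}$ |
| Log-type score, regular interior peak, $d\ge2$ | $\zeta^{(d+5)/2}/\ln(1/\zeta)$ | $\zeta^{(d+5)/2}$ |
| Log score, payoffs $(-1,0,\lambda)$ | $\Lambda^{-4\lambda}$ | $\Lambda^{-3\lambda}/\ln^2\Lambda$ |

### 1.3 Related Work

**Scored oversight.** The reserve, the ramp, the chord bound and the pivot identity come from [11]. Its multi-dimensional design analysis concerns deterministic acceptance regions and gives no slope-capped welfare bound. The companion paper [10] treats scalar types.

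**Screening with costly misreports.** Perez-Richet and Skreta [12] characterize optimal approval mechanisms under concave and quadratic falsification costs. In strategic classification [9], Braverman and Garg [3] study randomization on the line, and Trachtenberg and Rosenfeld [14] study which decision boundaries survive manipulation. A Lipschitz bound on a randomized decision is the individual fairness condition of Dwork et al. [6]. Zuo and Khalili [15] optimize randomized thresholds against strategic agents under constraints of that kind. We know of no earlier tight rates for slope-capped screening of multi-outcome forecasts.

**Tools.** Working with the convex indirect utility, and recovering a mechanism by conjugation, is standard in multi-dimensional screening [7, 13]. The log-score ramp is an information projection [4]. Log-type generators resemble the potentials of toric geometry [1, 8], where smoothness of the inverse Hessian is familiar. Our logarithmic cutoff is the classical one showing that a point in the plane has zero capacity.

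## 2 Model

### 2.1 The Oversight Game

There are outcomes $0,\dots,d$, with $d\ge2$. Let $\Delta$ be their probability simplex and $\Delta^\circ$ its interior. The agent's belief $p$ has a density $f$ that is bounded above and away from zero on $\Delta$.

Approval gives the principal a net payoff $w_i$ in outcome $i$, and both signs occur among the $w_i$. Write $\Pi(p)=w\cdot p$. A type is *good*, *marginal* or *bad* when $\Pi(p)$ is positive, zero or negative. Put
$$B=\{p\in\Delta:\Pi(p)\le0\},\qquad \Sigma=\{p\in\Delta:\Pi(p)=0\}.$$

**Definition 2.1 (Log-type score).** Let $G_{\log}(p)=\sum_ip_i\ln p_i$. A generator $G$ is *log-type* if $G_0=G-G_{\log}$ extends smoothly to a neighborhood of $\Delta$, and $G-a_0G_{\log}$ is convex for some $a_0>0$.

Examples are the log score and its sums with nonnegative multiples of the Brier and spherical scores. All generators below are log-type. The cost of reporting $r$ at belief $p$ is
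$$D(p,r)=G(p)-G(r)-\nabla G(r)\cdot(p-r).$$

The principal commits to a continuous rule $q:\Delta^\circ\to[0,1]$. The agent maximizes $c\,q(r)-D(p,r)$, where $c>0$ is the approval prize ($\gamma/\beta$ in [11]). For an interior type the cost diverges at the boundary, so a best response exists. It is unique for almost every type (Lemma A.2). Write $\tau(p)$ for the approval probability it earns.

The gap to first-best welfare is the sum of the false-approval and false-rejection losses,
$$\mathrm{FA}(q)=\int_{\Pi<0}|\Pi|\,\tau f,\qquad \mathrm{FR}(q)=\int_{\Pi>0}\Pi\,(1-\tau)f.$$

Fix a norm on $\{v:\sum_iv_i=0\}$. Gradients are vectors modulo constants, and are measured in the dual norm $\|\cdot\|_*$. For *total variation*, $\|v\|=\frac12\sum_i|v_i|$ and $\|y\|_*=\max_iy_i-\min_iy_i$.

Let $\delta_\Lambda$ be the infimum of $\mathrm{FA}+\mathrm{FR}$ over $\Lambda$-Lipschitz rules. Let $\delta^0_\Lambda$ be the same infimum subject to $\mathrm{FA}=0$. Positive constants $a,C$, and those implicit in $\asymp$, may depend on the game and the norm but not on the budget or the rule.

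### 2.2 Reports, Costs and Slopes

Let $R(p,y)$ be the report with $\nabla G(R(p,y))=\nabla G(p)+y$, and define
$$H(p,y)=D(p,R(p,y)),\qquad \Gamma(p,y)=\nabla_rD(p,r)\big|_{r=R(p,y)},\qquad \sigma(p,y)=\frac{\|\Gamma(p,y)\|_*}{c}.$$
Thus $H$ is the cost of the distortion $y$, and $\sigma$ is the slope needed to induce it. The maps $R,H,\Gamma$ extend smoothly to $p\in\Delta$ (Lemma A.1). For the log score and total variation, with $Z=\sum_ip_ie^{y_i}$,
$$R_i=\frac{p_ie^{y_i}}Z,\quad H=\ln Z-p\cdot y,\quad \Gamma_i=-Ze^{-y_i},\quad c\,\sigma=Z\Big(\max_ie^{-y_i}-\min_ie^{-y_i}\Big).\tag{2.1}$$

Suppose $z\in\Sigma$ gives positive probability to a positive payoff. Then a unique $t(z)>0$ solves $H(z,t(z)w)=c$. The *reserve* of $z$ and its *reserve slope* are
$$r_0(z)=R(z,t(z)w),\qquad s(z)=\sigma(z,t(z)w).$$

## 3 The Slope-Capped Design Problem

### 3.1 The Critical Slope Is a Chord

Put $I(r)=\min_{p\in B}D(p,r)$, $\mathrm{ramp}=\min\{1,I/c\}$ and $\mathcal A=\{r\in\Delta^\circ:I(r)\ge c\}$.

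**Theorem 3.1 (The critical slope).** *Fix a log-type score and a norm.*

*(i) A $\Lambda$-Lipschitz rule attaining first best exists if and only if*
$$\Lambda\ge\Lambda_c:=\sup_{r\in\Delta^\circ\setminus\mathcal A}\frac{1-\mathrm{ramp}(r)}{\operatorname{dist}(r,\mathcal A)}\in(0,\infty].$$

*(ii) We have $\Lambda_c=\sup_{z\in\Sigma\cap\Delta^\circ}s(z)$ for the log score, and also whenever each map $t\mapsto\sigma(z,tw)$ is non-decreasing on $[0,t(z)]$.*

The proof is in Appendix A.3.

*Intuition.* Bad types keep a first-best rule below the ramp. Barely good types force it to equal one at every reserve. Only the distance available for the climb matters.

### 3.2 Below the Critical Slope

Write $\Lambda=(1-\zeta)\Lambda_c$. For small $\zeta$, the budget binds only near the marginal type with the largest reserve slope.

**Definition 3.2 (Regular peak).** Suppose no $w_i$ is zero. The game has a *regular peak* at $z^*\in\Sigma$ if the following hold, where $J=\{i:z^*_i=0\}$, $j=|J|$ and $t^*=t(z^*)$.

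- **(P1)** For each $z\in\Sigma$, the map $t\mapsto\sigma(z,tw)$ is strictly increasing on $[0,t(z)]$.
- **(P2)** On $\Sigma$, $\;s(z^*)-s(z)\asymp\sum_{i\in J}z_i+|z-z^*|^2$.
- **(P3)** The dual norm is $C^2$ near $\Gamma(z^*,t^*w)$. If $j\ge1$, the vector $\nabla_y\sigma(z^*,t^*w)$ has a nonzero coordinate in $J$. If $j=0$, it is not a multiple of $r_0(z^*)-z^*$.

Condition (P1) corresponds to the monotone ramp slope of [11]. Condition (P2) says that the maximum is unique and nondegenerate. Condition (P3) says that turning the distortion at constant cost changes the slope it needs. This last possibility does not exist with two outcomes.

**Theorem 3.3 (The loss below the critical slope).** *Suppose a log-type game with $d\ge2$ has a regular peak, and put*
$$\alpha=\begin{cases}(d+5)/2,&j=0,\\ (d+j+7)/2,&j\ge1.\end{cases}$$
*For all sufficiently small $\zeta>0$:*

*(i) Every $\Lambda$-Lipschitz rule satisfies*
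$$\mathrm{FR}(q)+\ln(1/\zeta)\,\mathrm{FA}(q)\ \ge\ a\,\zeta^\alpha.\tag{3.1}$$

*(ii) One $\Lambda$-Lipschitz rule has $\mathrm{FR}=0$ and $\mathrm{FA}\le C\zeta^\alpha/\ln(1/\zeta)$. Another has $\mathrm{FA}=0$ and $\mathrm{FR}\le C\zeta^\alpha$.*

*Consequently $\delta_\Lambda\asymp\zeta^\alpha/\ln(1/\zeta)$ and $\delta^0_\Lambda\asymp\zeta^\alpha$.*

The proof is in Appendices A.4 and A.5. By (3.1), any rule whose loss is within a constant factor of $\delta_\Lambda$ incurs a constant share of that loss through false approvals.

*Intuition.* The budget binds on a patch of marginal types of area about $\zeta^{(d-1+j)/2}$. To turn their distortions, the agent's payoff must change at a rate of order $\zeta$ across the patch. The relevant width is $\rho\asymp\sqrt\zeta$ at an interior peak and $\rho\asymp\zeta$ at a boundary peak, so a rent of order $\zeta\rho$ accumulates. Withholding that rent from good types costs $(\zeta\rho)^2$ per unit area. Granting it to bad types, and letting it decay over many scales, saves a logarithm.

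### 3.3 The Log Score

**Corollary 3.4 (Closed form and rate).** *Take the log score, total variation, $d\ge2$, any prize $c>0$, and nonzero payoffs $w_0<\dots<w_d$. Let $w_-$ be the largest negative payoff and $w_+$ the smallest positive one. Then*
$$\Lambda_c=\frac{e^c}{c}\big(e^{-t^*w_0}-e^{-t^*w_d}\big),\qquad\text{where } t^*>0\text{ solves }\ \frac{w_+e^{t^*w_-}-w_-e^{t^*w_+}}{w_+-w_-}=e^c.$$
*The game has a regular peak with $j=d-1$. Hence, as $\zeta\downarrow0$,*
$$\delta_\Lambda\asymp\frac{\zeta^{d+3}}{\ln(1/\zeta)},\qquad\delta^0_\Lambda\asymp\zeta^{d+3}.$$
*The first rate is achieved by a monotone rule: moving reported mass to a better outcome never lowers approval.*

**Example.** Take $c=\ln(5/4)$ and $w=(-M,-1,1)$ with $M>1$. Then $t^*=\ln2$ and $\Lambda_c=\frac5{4c}(2^M-\frac12)$. This is about $19.6$ at $M=2$ and $5733$ at $M=10$, against $8.4$ without the first outcome. For each fixed $M$, the loss below $\Lambda_c$ has order $\zeta^5/\ln(1/\zeta)$.

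**Proposition 3.5 (Every case occurs).** *For each $d\ge2$ and $j\in\{0,\dots,d-1\}$, some log-type game has a regular peak with $|J|=j$ under total variation.*

Both statements are proved in Appendix A.6.

### 3.4 A Neutral Outcome Defeats Every Finite Slope

**Theorem 3.6 (Failure, no effect, success).** *Take the log score, any norm, any prize $c>0$, and three outcomes with payoffs $(-1,0,\lambda)$, where $\lambda>0$. Then $\Lambda_c=\infty$. For all large $\Lambda$, every $\Lambda$-Lipschitz rule satisfies*
$$\mathrm{FA}(q)\ge a\Lambda^{-4\lambda}\qquad\text{or}\qquad\mathrm{FR}(q)\ge a\Lambda^{-3\lambda}/\ln^2\Lambda.\tag{3.2}$$
*Each order is achieved by a rule that makes no error of the other kind. Hence $\delta_\Lambda\asymp\Lambda^{-4\lambda}$ and $\delta^0_\Lambda\asymp\Lambda^{-3\lambda}/\ln^2\Lambda$ as $\Lambda\to\infty$.*

The proof is in Appendix A.7. In the binary game with payoffs $(-1,\lambda)$, the break-even probability is $p_{\min}=1/(1+\lambda)$. At $p_{\min}=0.99$, the optimal loss in Theorem 3.6 therefore decays only as $\Lambda^{-4/99}$.

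*Intuition.* Consider a marginal type who is almost sure that nothing will happen. To spend the whole prize, it must multiply its success probability by a large factor. Perfect screening requires it to divide its failure probability by a power of that factor. The log score is very steep at such an understated probability, and the approval rule must match it.

## 4 Discussion

### 4.1 The Price of Excluding False Approvals

In the binary setting of [11, Proposition 4.11], forbidding false approvals changes the loss by at most a constant factor. At a regular peak it costs a factor of order $\ln(1/\zeta)$. In Theorem 3.6 it costs a factor of order $\Lambda^\lambda/\ln^2\Lambda$. A rule below the ramp makes no false approvals, so in both settings every such rule is suboptimal in order. This includes the largest Lipschitz minorant of the ramp, which gives the scalar upper bound.

### 4.2 Open Questions

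We have not identified the leading constants, and ours are not uniform in $d$. The rates do not cover degenerate peaks, or neutral outcomes in games with more than three outcomes. Bounded scores, including the Brier score by itself, fall outside Definition 2.1.

## 5 Conclusion

For log-type scores, the chord characterization of perfect screening holds in every dimension. The cubic loss does not. At a regular peak the loss has a larger exponent and a logarithmic factor, and its optimal order requires false approvals. A single neutral outcome can remove the finite threshold altogether.

## Appendix A. Proofs

### A.1 Two Preliminary Lemmas

**Lemma A.1 (Regularity).** *The maps $K=(\nabla^2G)^{-1}$, $R$, $H$ and $\Gamma$ extend smoothly to $p\in\Delta$, and $R(p,y)$ has the same support as $p$. The function $H$ is convex in $y$, with $\nabla_yH=R-p$. Near $y=0$,*
$$H=\tfrac12y\cdot Ky+O(|y|^3),\qquad\Gamma=y+O(|y|^2).$$
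*For interior $p$,*
$$H(p,y)=\max_{r\in\Delta}\{y\cdot(r-p)-D(r,p)\}.\tag{A.1}$$
*The function $t(z)$ is well defined and smooth on its stated domain.*

*Proof.* The inverse Hessian of $G_{\log}$ is $V=\operatorname{diag}(p)-pp^\top$, so $K=V(\mathrm{Id}+\nabla^2G_0\,V)^{-1}$. The operator being inverted has eigenvalues at least $a_0$ in the interior. Its determinant is therefore at least $a_0^d$ on $\Delta$. Thus $K$ is smooth, and $(K(p)y)_i$ is $p_i$ times a smooth function.

The report $R(p,y)$ is the time-one value of the flow $\dot r=K(r)y$ started at $p$. Hence $R_i/p_i$ extends as a smooth positive function. Smoothness of $H$ and $\Gamma$ follows from
$$H=\sum_ip_i\ln\frac{p_i}{R_i}+D_{G_0}(p,R),\qquad \Gamma=-\Big(\frac{p_i}{R_i}\Big)_i+\nabla^2G_0(R)(R-p),$$
where $D_{G_0}$ is defined like $D$ with $G_0$ in place of $G$.

The concave problem in (A.1) is solved by $r=R$. Its value is $D(p,R)$, because $D(p,R)+D(R,p)=y\cdot(R-p)$. This gives convexity and the gradient of $H$. The expansions follow from $R=p+Ky+O(|y|^2)$ and $\Gamma=\nabla^2G(R)(R-p)$. Their Taylor coefficients extend to the boundary by continuity.

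Finally, take $r$ in (A.1) to be the $i$th vertex. For $z\in\Sigma$ with $z_i>0$, continuity gives $H(z,tw)\ge tw_i+\ln z_i-C$. So if $w_i>0$, the nonnegative convex function $t\mapsto H(z,tw)$ starts at zero and tends to infinity. It crosses $c$ once, with derivative at least $c/t(z)$, and the implicit function theorem applies. ∎

**Lemma A.2 (Indirect utility).** *For a continuous rule, put $u(p)=\max_r\{cq(r)-D(p,r)\}$. Then $0\le u\le c$ and $G+u$ is convex. Wherever $u$ is differentiable, the unique best response is $R(p,\nabla u)$, and*
$$c\,\tau=u+H(p,\nabla u).\tag{A.2}$$
*If $q$ is $\Lambda$-Lipschitz, then $\sigma(p,\nabla u)\le\Lambda$ at those points. If $q\le\mathrm{ramp}$, then $\mathrm{FA}(q)=0$.*

*Proof.* Truthful reporting gives $u\ge0$, and $G+u$ is a maximum of affine functions. A best response $r$ at $p$ gives a function $cq(r)-D(\cdot,r)$ that touches $u$ from below at $p$. Hence $\nabla u=\nabla G(r)-\nabla G(p)$, which yields (A.2).

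For Lipschitz $q$, optimality gives $D(p,r')-D(p,r)\ge-c\Lambda\|r'-r\|$. Letting $r'\to r$ bounds $\sigma$. If $q\le\mathrm{ramp}$, then $u=0$ on the bad types, and (A.2) gives $\tau=0$ there. ∎

### A.2 The Ramp with a Rent

Call a continuous $\phi:B\to\mathbb R$ a *rent* if $\phi+\mu G$ is convex for some $\mu\in[0,1)$. Define
$$I_\phi(r)=\min_{p\in B}\{\phi(p)+D(p,r)\},\qquad q_\phi=\min\{1,\max\{0,I_\phi/c\}\}.$$
The zero rent gives the ramp. Call $(p,y)$ a *contact pair* if $p$ attains the minimum at $r=R(p,y)$.

**Lemma A.3.** *Let $\phi$ be a rent.*

*(i) The minimizer is unique and lies in $\Delta^\circ$. The function $I_\phi$ is $C^1$, with gradient $\Gamma(p,y)$ at the report of a contact pair. Thus $q_\phi$ is $\Lambda$-Lipschitz if $\sigma(p,y)\le\Lambda$ at every contact pair with $\phi(p)+H(p,y)<c$.*

*(ii) If $\phi\ge0$, then $\mathrm{FR}(q_\phi)=0$. Moreover, $c\tau=\phi+H(p,\nabla\phi)$ at each interior bad type where $\phi$ is differentiable and the right side is at most $c$.*

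*(iii) Suppose $\phi\le0$ is defined on $\Delta$, is $C^1$ on $\Delta^\circ$, and has $G+\phi$ convex on $\Delta$. Then $\mathrm{FA}(q_\phi)=0$. An interior good type has $\tau=1$ if some $t>0$ satisfies*
$$t\,\Pi(p)>|\phi(p)|\qquad\text{and}\qquad H(p,\nabla\phi(p)+tw)<c.$$

*Proof.* (i) The objective is a finite convex function plus $(1-\mu)a_0G_{\log}$. It is strictly convex. Its derivative from a point of $B\cap\partial\Delta$ toward $B\cap\Delta^\circ$ is $-\infty$. So the minimizer is unique and lies in $\Delta^\circ$.

Danskin's theorem [5] says that a minimum over a compact set is $C^1$ when the minimizer is unique and the objective and its parameter gradient are jointly continuous. The gradient is that of the minimizing term. This proves (i).

For the other parts we use the pivot identity of [11]. If $r_h=R(r,hw)$, then
$$D(p',r_h)-D(p,r_h)=D(p',r)-D(p,r)+h\,w\cdot(p-p').$$
Add $\phi(p')$ and minimize over $p'\in B$. For $h>0$ this gives
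$$I_\phi(r_h)-D(p,r_h)\ge I_\phi(r)-D(p,r)+h\Pi(p).$$
Taking $h$ small shows that *no good type has a best response with $0\le I_\phi(r)<c$.*

(ii) Here $I_\phi\ge0$, so good types are fully approved. A bad type earns at most $\phi(p)$, by the definition of $I_\phi$. By convexity, $(p,\nabla\phi(p))$ is a contact pair, and its report earns exactly $\phi(p)$ under the stated condition. Any report earning that amount has $p$ as its minimizer, so it equals $R(p,\nabla\phi(p))$.

(iii) Here $q_\phi\le\mathrm{ramp}$, so $\mathrm{FA}=0$. At $r=R(p,\nabla\phi(p)+tw)$, convexity gives, for every $p'\in B$,
$$\phi(p')+D(p',r)\ge\phi(p)+D(p,r)+t\,w\cdot(p-p')>D(p,r).$$
Since also $c>D(p,r)$, we get $u(p)>0$. Every best response therefore has $I_\phi>0$, and hence $I_\phi\ge c$. ∎

### A.3 Theorem 3.1

*Step 1 (the reserve surface).* For the zero rent, the first-order conditions show that the contact pairs with $I>0$ are exactly $(z,tw)$ with $z\in\Sigma\cap\Delta^\circ$ and $t>0$. So $\{I=c\}$ consists of the reserves of these types, and $\|\nabla I(r_0(z))\|_*=c\,s(z)$.

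*Step 2 (sufficiency).* For $\Lambda\ge\Lambda_c$, the rule $q=(1-\Lambda\operatorname{dist}(\cdot,\mathcal A))_+$ lies below the ramp and agrees with it on $\mathcal A$. Lemma A.2 gives $\mathrm{FA}=0$. Under the ramp, all best responses of good types lie in $\mathcal A$, by the proof of Lemma A.3. The same is then true under $q$.

*Step 3 (necessity).* Let $q$ be continuous and first-best. Almost every bad type has $u=0$, so continuity gives $q\le\mathrm{ramp}$.

Fix $z\in\Sigma\cap\Delta^\circ$. Take fully approved types $p_k\to z$ with reports $r_k$. Then $D(p_k,r_k)\le c\le I(r_k)$. The first inequality keeps $r_k$ in a compact subset of $\Delta^\circ$. A limit point $r$ has $q(r)=1$ and $D(z,r)\le c\le I(r)\le D(z,r)$. Thus $r=r_0(z)$.

So $q=1$ on $\{I=c\}$. Every segment from outside $\mathcal A$ into $\mathcal A$ meets that set, which gives $\operatorname{Lip}(q)\ge\Lambda_c$.

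*Step 4 (part (ii)).* Short chords ending at $r_0(z)$ in the steepest direction give $\Lambda_c\ge s(z)$. Under the monotonicity hypothesis, the ramp itself is $(\sup s)$-Lipschitz, which gives equality. For the log score, $D$ is jointly convex, so $I$ is convex. Then $c-I(r)\le c\,s(z)\|r_0(z)-r\|$ for all $r$ and $z$, which again gives equality. ∎

### A.4 Theorem 3.3(i): The Lower Bound

**Coordinates.** Put $n=d-1$. The support of $z^*$ contains two outcomes with payoffs of opposite sign. Use the other $n$ probabilities, minus their values at $z^*$, as coordinates on $\Sigma$. Write them as $z=(z',z'')$, where $z'\ge0$ lists the coordinates in $J$. The peak is now $z=0$, and (P2) with Theorem 3.1 reads
$$\Lambda_c-s(z)\asymp|z'|+|z''|^2.\tag{A.3}$$

Let $\mathbf e$ be the multiple of $r_0(z^*)-z^*$ with $w\cdot\mathbf e=1$. It exists because $\partial_tH(z^*,tw)>0$ at $t^*$, and it vanishes on $J$. Write $(x,z)$ for the marginal type $z$ displaced by $x\mathbf e$, so that $\Pi=x$.

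Covectors split as $y=tw+\xi$, where $\xi\cdot\mathbf e=0$ and $\xi$ is identified with a vector in $\mathbb R^n$. Since $\nabla_yH=R-p$,
$$\nabla_\xi H(z^*,t^*w)=0.\tag{A.4}$$
Put $b=-\nabla_\xi\sigma(z^*,t^*w)$. By (P3), $b\ne0$, and its $z'$-part is nonzero if $j\ge1$.

*Sketch.* A small false-approval loss forces $u$ to be small on $\Sigma$. A small false-rejection loss then forces $u$ close to $x\,t(z)$ just above $\Sigma$. The slope cap makes $u-x\,t(z)$ grow along $b$, which contradicts that closeness.

*Assume* a regular peak and a $\Lambda$-Lipschitz rule. *Prove* (3.1). Statements about derivatives hold almost everywhere.

*Step 1 (reduction to one cube).* Fix $h_0\in(0,1)$ so that the probabilities outside $J$ stay bounded away from zero when $|x|\le2h_0$ and $|z|\le h_0$. Since $\mathbf e$ vanishes on $J$, we have $G_{xx}\le C$ there.

For $|x|,|h|\le h_0$, insert $r=p+h\mathbf e$ in (A.1). With (A.2), this gives $hu_x-Ch^2\le c\tau$. Taking first $h=\pm h_0$, and then $h$ a small multiple of $u_x$, yields
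$$|u_x|\le C,\qquad u_x^2\le C\tau,\qquad 0\le u\le c\tau.\tag{A.5}$$

Put $\rho=\kappa\zeta$ if $j\ge1$ and $\rho=\kappa\sqrt\zeta$ if $j=0$. By (A.3), we can fix $\kappa\in(0,1)$ so that
$$s(z)-\Lambda\ge\Lambda_c\zeta/2\quad\text{on}\quad[\rho,9\rho]^j\times[-4\kappa\sqrt\zeta,4\kappa\sqrt\zeta]^{n-j}.\tag{A.6}$$
This box contains non-overlapping cubes of side $8\rho$ with total volume at least $a\zeta^{(n+j)/2}$. Fix one of them. For $k=1,\dots,4$, let $Q_k$ be the concentric cube of side $2k\rho$, and write $\|g\|_{Q_k}^2=\rho^{-n}\int_{Q_k}g^2\,dz$.

For a constant $\eta\in(0,1)$ to be chosen, define
$$X=\eta\rho\sqrt\zeta,\qquad\varepsilon=X^2/\rho=\eta^2\rho\zeta,$$
$$A_-(z)=\int_0^{h_0}x\,\tau(-x,z)\,dx,\qquad A_+(z)=\int_0^{h_0}x\,(1-\tau(x,z))\,dx.$$
We will show that, for suitable $\eta$ and all small $\zeta$, the following is impossible:
$$\rho^{-n}\int_{Q_4}\big(A_++A_-\ln(1/\zeta)\big)\,dz\le\varepsilon^2.\tag{A.7}$$
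Summing over the cubes then proves (3.1), since $\varepsilon^2\zeta^{(n+j)/2}\asymp\zeta^\alpha$.

Suppose (A.7) holds. Below, constants do not depend on $\eta$. The symbol $o(\cdot)$ refers to $\zeta\to0$ at fixed $\eta$, uniformly over rules and cubes. Note that $X\le\eta\zeta$, and that both $X$ and $\varepsilon$ are $o(\rho)$.

*Step 2 (the marginal rent is small).* Put $u_0(z)=u(0,z)$. For $x\in[h_0/2,h_0]$, (A.5) and Cauchy–Schwarz give
$$u_0\le u(-x,z)+C\zeta^3+\int_{\zeta^3}^{h_0}|u_x(-x',z)|\,dx'\le u(-x,z)+C\zeta^3+C\sqrt{A_-\ln(1/\zeta)}.$$
Square this and average over $x$, using $u^2\le c^2\tau$. We obtain $u_0^2\le C\zeta^6+CA_-\ln(1/\zeta)$. Since $\zeta^3=o(\varepsilon)$,
$$\|u_0\|_{Q_4}\le C\varepsilon.\tag{A.8}$$

*Step 3 (a first bound on the tangential gradient).* Write $\xi=\nabla_zu$. Over $Q_4$ we have $\nabla^2G\le C/\rho$, so $u+C|z|^2/\rho$ is convex in $z$. Any function $v$ with that property satisfies
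$$|\partial_iv(z)|\le\frac1h\max_\pm|v(z\pm h\mathbf 1_i)-v(z)|+\frac{Ch}\rho\tag{A.9}$$
whenever the three points lie in $Q_4$. Here $\mathbf 1_i$ is the $i$th coordinate vector.

Apply Jensen's inequality on cubes of side $2\theta\rho$, for $\theta\in(0,1)$. With (A.8), it gives $u_0\le C\theta^{-n/2}\varepsilon+C\theta^2\rho$ on $Q_3$. As $\theta$ is arbitrary, $\sup_{Q_3}u_0=o(\rho)$.

For $0\le x\le X$ we have $0\le u\le u_0+CX$. So (A.9) with $h=\theta\rho$, and $\theta$ again arbitrary, shows that
$$\sup_{[0,X]\times Q_2}|\xi|=o(1).\tag{A.10}$$
Now take $h=\sqrt{X\rho}$ in (A.9). This gives $|\xi|\le C\sqrt{X/\rho}+W(z)/h$ on the same set. Here $W$ is a constant times a sum of $2n+1$ translates of $u_0$, so $\|W\|_{Q_2}\le C\varepsilon$. Since $|\xi|\le1$, we have $|\xi|^2\le CX/\rho+2W/h$. As $h\ge X$,
$$X|\xi|^2\le C(\varepsilon+W).\tag{A.11}$$

*Step 4 (the normal derivative).* Fix $t_0>0$ such that $H(z,tw)\le c/2$ for all $z\in\Sigma$ and $|t|\le2t_0$. On $[0,X]\times Q_2$ define
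$$g=\max\big\{1-\tau,\ \mathbf 1\{t_0x\le u_0(z)\}\big\},\qquad E=g+u_0+X+\sqrt\zeta\,|\xi|+|\xi|^2.$$
We claim that
$$|u_x-t(z)|\le CE.\tag{A.12}$$
Where $g=1$, this follows from (A.5). Elsewhere $u_0<t_0x$. Since $u+Cx^2$ is convex in $x$ and $u\ge0$,
$$u_x\ge-u_0/x-Cx\ge-2t_0.$$
For $t\ge-2t_0$ we have $|t-t(z)|\le C|H(z,tw)-c|$. This follows from convexity when $t\ge0$, and from the choice of $t_0$ when $t<0$.

By (A.2), $H(p,\nabla u)=c+O(g+u_0+X)$. By Taylor's theorem, (A.4) and $|z|\le C\sqrt\zeta$,
$$|H(p,\nabla u)-H(z,u_xw)|\le C\Big(X+|\xi|\big(\sqrt\zeta+|u_x-t(z)|\big)+|\xi|^2\Big).$$
Hence $|u_x-t(z)|\le CE+C|\xi|\,|u_x-t(z)|$. The last term is absorbed by (A.10), which proves (A.12).

*Step 5 (closeness to first-best utility).* Put $A=A_++u_0^2/(2t_0^2)$. By (A.7) and (A.8), $\|\sqrt A\|_{Q_2}\le C\varepsilon$. Since $0\le g\le1$,
$$\tfrac12\Big(\int_0^Xg\,dx\Big)^2\le\int_0^Xxg\,dx\le A.\tag{A.13}$$
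Let $v=u-x\,t(z)$. Integrate (A.12) in $x$. Use (A.11), (A.13), the inequality $\sqrt\zeta|\xi|\le\zeta+|\xi|^2$, and the bounds $X^2,X\zeta\le\varepsilon$. For $0\le x\le X$ this gives
$$|v|\le C(u_0+\sqrt A+W+\varepsilon),\qquad\text{so}\qquad\|v(x,\cdot)\|_{Q_2}\le C\varepsilon.\tag{A.14}$$
Since $t(z)$ is smooth, (A.9) applies to $v$, and $\xi=\nabla_zv+O(X)$. Taking $h=X$ improves the gradient bound to
$$\|\xi(x,\cdot)\|_{Q_1}\le C(\varepsilon/X+X/\rho+X)\le C\eta\sqrt\zeta.$$
By (A.13), the average of $g$ over $[X/2,X]\times Q_1$ is at most $C\varepsilon^2/X^2=C\eta^2\zeta$. Together with (A.8), these estimates show that the average of $E$ over that set is at most $C\eta\zeta$.

*Step 6 (the slope cap).* The function $\sigma$ is Lipschitz on bounded sets and $C^2$ near $(z^*,t^*w)$. By Lemma A.2, (A.12) and (A.10),
$$\Lambda\ge\sigma(p,\nabla u)\ge\sigma(z,t(z)w+\xi)-CE\ge s(z)-b\cdot\xi-CE.$$
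So (A.6) gives $b\cdot\xi\ge\Lambda_c\zeta/2-CE$.

Take a smooth $\chi$ supported in $Q_1$, with $0\le\chi\le C$, $|\nabla\chi|\le C/\rho$ and $\rho^{-n}\int\chi=1$. Integration by parts and (A.14) give
$$\rho^{-n}\int\chi\,b\cdot\xi\,dz=-\rho^{-n}\int v\,b\cdot\nabla\chi\,dz+O(X)\le C(\varepsilon/\rho+X)\le C\eta\zeta.$$
Averaging over $x\in[X/2,X]$ yields $\Lambda_c\zeta/2\le C\eta\zeta$. This is false for a small enough fixed $\eta$. ∎

### A.5 Theorem 3.3(ii): The Two Rules

Keep the coordinates of Appendix A.4.

*Step 1 (a rent on the marginal types).* Choose $\hat b$ with $\hat b\cdot b=1$, supported on the $z'$-coordinates if $j\ge1$. Fix $\Phi^+\ge0$ and $\Phi^-\le0$ in $C_c^\infty(\mathbb R^n)$, both with gradient $\hat b$ on $[-1,1]^n$.

For a large constant $N$ and $\zeta\le1/N$, put $\varrho=N\zeta$ if $j\ge1$ and $\varrho=\sqrt{N\zeta}$ if $j=0$. Define
$$\phi^\pm(z)=4\Lambda_c\zeta\varrho\;\Phi^\pm\Big(\frac{z'}{N\zeta},\frac{z''}{\sqrt{N\zeta}}\Big).$$
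With constants independent of $N$, we have $|\phi^\pm|+|\nabla\phi^\pm|\le C\zeta$ and $|\nabla^2\phi^\pm|\le C/N$. Since $G$ is strongly convex, $\phi^\pm+G/2$ is convex for large $N$.

Call the set where the argument of $\Phi^\pm$ lies in $[-1,1]^n$ the *core*. There $\nabla\phi^\pm=4\Lambda_c\zeta\hat b$.

*Step 2 (the slope check).* Let $z\in\Sigma$, $t\ge0$ and $\xi=\nabla\phi^\pm(z)$. We claim that, for large fixed $N$ and small $\zeta$,
$$\phi^\pm(z)+H(z,tw+\xi)<c\quad\Longrightarrow\quad\sigma(z,tw+\xi)\le\Lambda.\tag{A.15}$$
The tangent plane of $H(z,\cdot)$ at $t(z)w$, with (A.4), gives $H(z,tw+\xi)\ge c+a(t-t(z))-C\zeta|z|$ for $t\ge t(z)$. The premise therefore implies
$$t\le t(z)+C\big(|\phi^\pm(z)|+\zeta|z|\big).$$

Outside the core, (P1) and (A.3) give $\sigma(z,tw+\xi)\le s(z)+C\zeta\le\Lambda_c-aN\zeta+C\zeta$. Fix $N$ so that this is at most $\Lambda$.

In the core, $z=o(1)$ and $t\le t(z)+o(\zeta)$. Hence $\sigma(z,tw)\le\Lambda_c+o(\zeta)$. Near $(z^*,t^*w)$, the derivative of $\sigma$ in the direction $\hat b$ is at most $-1/2$. So for a small fixed $\theta>0$ and $t\ge t^*-\theta$,
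$$\sigma(z,tw+\xi)\le\Lambda_c+o(\zeta)-2\Lambda_c\zeta\le\Lambda.$$
For $t<t^*-\theta$, (P1) gives $\sigma(z,tw+\xi)\le\sigma(z^*,(t^*-\theta)w)+o(1)<\Lambda$. This proves (A.15).

Put $\varepsilon=\max_{z,\pm}|\phi^\pm(z)|\asymp\zeta\varrho$. The supports of $\phi^\pm$ have volume $O(\zeta^{(n+j)/2})$, and $\varepsilon^2\zeta^{(n+j)/2}\asymp\zeta^\alpha$.

*Step 3 (no false approvals).* Use the rent $\phi(x,z)=\phi^-(z)$. A contact pair off $\Sigma$ has $y=O(\zeta)$, so its slope is $o(1)$. A contact pair on $\Sigma$ has $y=tw+\nabla\phi^-$ with $t\ge0$. By (A.15) and Lemma A.3(i), $q_\phi$ is $\Lambda$-Lipschitz.

Apply Lemma A.3(iii) with a small fixed $t$. It gives $\mathrm{FA}=0$, and full approval whenever $x>C|\phi^-(z)|$. Thus $\mathrm{FR}\le C\int(\phi^-)^2dz\le C\zeta^\alpha$.

*Step 4 (no false rejections).* On $B$, put
$$\phi(x,z)=\big(\phi^+(z)-\varepsilon\,\ell(|x|)\big)_+,\qquad \ell(x)=\frac{\ln(1+x/\varepsilon)}{\ln(1+\varepsilon^{-1/4})}.$$
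Since $\ell$ is concave, $\phi+G/2$ is a maximum of two convex functions. So $\phi$ is a rent.

Its Lipschitz constant is $o(1)$, so contact pairs off $\Sigma$ have slope $o(1)$. At a contact pair on $\Sigma$, minimality along $\Sigma$ gives $y=tw+\nabla\phi^+$. Minimality in the direction $-\mathbf e$ gives $t\ge0$, and gives $t\ge\varepsilon\ell'(0)$ when $\phi^+(z)>0$. By (A.15), $q_\phi$ is $\Lambda$-Lipschitz.

Lemma A.3(ii) gives $\mathrm{FR}=0$, and $c\tau\le\phi+C|\nabla\phi|^2$ for almost every bad type. The rent vanishes when $|x|\ge\varepsilon^{3/4}$ or $z$ is outside the support of $\phi^+$. Since $\zeta^2\le C\varepsilon$,
$$\mathrm{FA}\le C\zeta^{(n+j)/2}\int_0^{\varepsilon^{3/4}}x\big(\varepsilon+\varepsilon^2\ell'(x)^2\big)dx\le C\zeta^{(n+j)/2}\Big(\varepsilon^{5/2}+\frac{\varepsilon^2}{\ln(1/\varepsilon)}\Big)\le\frac{C\zeta^\alpha}{\ln(1/\zeta)}.\qquad∎$$

### A.6 Corollary 3.4 and Proposition 3.5

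Here marginal types are again written as probability vectors.

*Proof of Corollary 3.4.* Put $Z_z(t)=\sum_iz_ie^{tw_i}$. For $z\in\Sigma$ this is strictly increasing on $t\ge0$. By (2.1), $Z_z(t(z))=e^c$ and
$$c\,\sigma(z,tw)=Z_z(t)\big(e^{-tw_0}-e^{-tw_d}\big).$$
This gives (P1).

Let $z^*$ be the marginal type supported on the payoffs $w_-$ and $w_+$. Then $t(z^*)$ is the stated $t^*$. Let $L$ be the affine function that agrees with $v\mapsto e^{t^*v}$ at $w_\pm$. Then $L(0)=e^c$, and for $z\in\Sigma$,
$$Z_z(t^*)-e^c=\sum_{i\in J}z_i\big(e^{t^*w_i}-L(w_i)\big).$$
Each coefficient is positive by strict convexity, so $t(z)\le t^*$. On $[t(z),t^*]$, the derivative $Z_z'$ lies between $(e^c-1)/t^*$ and a constant. Hence
$$s(z^*)-s(z)\asymp t^*-t(z)\asymp\sum_{i\in J}z_i.$$
Since $|z-z^*|\le C\sum_{i\in J}z_i$, this is (P2) with $j=d-1$. Theorem 3.1 now gives the formula for $\Lambda_c$.

The coordinates of $\Gamma(z^*,t^*w)$ are distinct, so the dual norm is linear near it. Since $d\ge2$, some $i\in\{0,d\}$ lies in $J$. For that $i$, we have $|\partial\sigma/\partial y_i|=e^{c-t^*w_i}/c\ne0$. This is (P3), and Theorem 3.3 gives the rates.

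It remains to check that the rule of Appendix A.5, Step 4, is monotone. At each of its contact pairs, $y$ is a nonnegative multiple of $w$ or of $tw+\nabla\phi^+$ with $t\ge\varepsilon\ell'(\varepsilon^{3/4})$. Here $\varepsilon\asymp\zeta^2$, so this lower bound has order $\sqrt\zeta/\ln(1/\zeta)$, while $\nabla\phi^+=O(\zeta)$. For small $\zeta$, the coordinates of $y$ are therefore ordered like those of $w$. By (2.1), so are those of $\nabla I_\phi=\Gamma(p,y)$. ∎

*Proof of Proposition 3.5.* Take $w_0<\dots<w_{d-1}<0<w_d$ and $J=\{0,\dots,j-1\}$. Choose $\bar z\in\Sigma$ whose zero set is $J$. Put
$$P(p)=N-\sum_{i\in J}p_i-|p-\bar z|^2,\qquad k(p)=P(p)-\frac1{\sum_ip_iw_i^2},$$
with $N$ large enough that $k>0$ on $\Delta$. Define
$$G_0(p)=\theta^2k(p)\Big(\sqrt{1+\Pi(p)^2/\theta^2}-1\Big).$$
Its Hessian is a nonnegative multiple of $ww^\top$ plus $O(\theta)$. Fix $\theta>0$ small enough that $G_{\log}+G_0$ is log-type.

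On $\Sigma$, we have $\nabla^2G_0=k\,ww^\top$. The rank-one inverse formula gives $w\cdot K(z)w=1/P(z)$, and shows that $K(z)w$ is a positive multiple of $(z_iw_i)_i$.

By Lemma A.1, the functions $H(z,\sqrt c\,Y)/c$ and $\Gamma(z,\sqrt c\,Y)/\sqrt c$ are smooth in $(z,Y,\sqrt c)$ up to $c=0$. There they equal $\frac12Y\cdot KY$ and $Y$. The dual norm is $Y_d-Y_0$ near the positive multiples of $w$. Thus (P1) holds for small $c$. The implicit function theorem also gives
$$\sqrt c\,s\to(w_d-w_0)\sqrt{2P}\quad\text{in }C^2(\Sigma)\text{ as }c\to0.$$

The limit has a unique maximum at $\bar z$. Its derivatives in the $J$-coordinates are negative there, and its Hessian along the face is negative definite. These properties persist under small $C^2$ perturbations, with a nearby maximizer $z^*$ in the same face. This gives (P2).

Finally, $c\nabla_y\sigma(z^*,t^*w)\to\mathbf 1_d-\mathbf 1_0$. For $j\ge1$, this has a nonzero coordinate in $J$. For $j=0$, the direction of $r_0(z^*)-z^*$ tends to that of $(\bar z_iw_i)_i$, which has at least three nonzero coordinates. So (P3) holds for small $c$ in both cases. ∎

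### A.7 Theorem 3.6

All norms are equivalent, so it suffices to treat total variation. Label the outcomes $-,0,+$, and normalize covectors by $y_0=0$.

*Step 1 (two rents).* Put $m=p_-+p_+$, $\mu=1/(1+\lambda)$ and $\rho=N\Lambda^{-\lambda}$, where $N$ is a large constant. For $m\le\rho$, define
$$\phi^+=\mu m\ln(\rho/m),\qquad\phi^-=\mu\big(m\ln(\rho/m)+m-\rho\big),$$
and set both to zero for $m\ge\rho$. Then $\phi^-\le0\le\phi^+$. The functions $\phi^\pm+\mu m\ln m$ and $G_{\log}-m\ln m$ are convex on $\Delta$. Hence $\phi^\pm$ are rents.

At a contact pair, $y=(\nu-t,0,\nu+\lambda t)$, where $t\ge0$ and $t\,\Pi(p)=0$. The number $\nu$ lies between the one-sided $m$-derivatives of the rent. Thus
$$|\nu m|\le\rho,\qquad\nu\ge\mu\big(\ln(\rho/m)\big)_+-1.$$
Suppose $\phi^\pm+H<c$ and $\rho\le1$. Then $\ln Z=H+\nu m\le C$, so $c\sigma\le C\max\{1,e^{t-\nu}\}$. This is bounded when $t=0$. When $t>0$, we have $p_+=\mu m$, and therefore $\mu m\,e^{\nu+\lambda t}\le Z\le C$. It follows that
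$$e^{\lambda(t-\nu)}=e^{\nu+\lambda t}\,e^{-(1+\lambda)\nu}\le\frac Cm\min\Big\{1,\frac m\rho\Big\}\le\frac C\rho.$$
So $\sigma\le C\rho^{-1/\lambda}=CN^{-1/\lambda}\Lambda$. Fix $N$ so that both rules are $\Lambda$-Lipschitz.

*Step 2 (their losses).* For $\phi^+$, Lemma A.3(ii) gives $\mathrm{FR}=0$. Bad types with $m>\rho$ have $\tau=0$. For $m<\rho$ we have $me^\nu\le\rho$, so
$$c\tau=\phi^++\ln\big(1+m(e^\nu-1)\big)-\nu m\le C\rho.$$
That region has area $O(\rho^2)$, and $|\Pi|=O(\rho)$ on it. Hence $\mathrm{FA}\le C\rho^4$.

For $\phi^-$, Lemma A.3(iii) gives $\mathrm{FA}=0$. With a small $t$, it also gives full approval to good types with $m\ge\rho$. For good types with $m<\rho$, take $t=\ln(1/\rho)/(2\lambda)$. Then $p\cdot y\ge0$, and $H\le me^{\nu+\lambda t}\le\sqrt\rho<c$ for large $\Lambda$. Such a type is fully approved if $\Pi>\rho/t$. Hence $\mathrm{FR}\le C\rho(\rho/t)^2\le C\rho^3/\ln^2(1/\rho)$.

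*Step 3 (lower bound, rescaling).* Now put $\rho=\kappa\Lambda^{-\lambda}$, for a small constant $\kappa$. If (3.2) fails for every $a$, there is a sequence of budgets $\Lambda\to\infty$ and rules with
$$\mathrm{FA}=o(\rho^4),\qquad\mathrm{FR}=o\big(\rho^3/\ln^2(1/\rho)\big).$$
For $|x|\le1$ and $2\le\theta\le7$, set
$$p_-=\lambda\rho\theta,\qquad p_+=\rho(\theta+x),\qquad U(x,\theta)=u(p)/\rho.$$
Then $\Pi=\lambda\rho x$, $U\ge0$, and $U+C(x^2+\theta^2)$ is convex. With $y=\nabla u$, we have $U_x=y_+$ and $U_\theta=\lambda y_-+y_+$.

Let $l_i=\ln(r_i/p_i)$ at the best response, so that $y_\pm=l_\pm-l_0$. Then
$$H=\sum_ip_i\big(e^{l_i}-1-l_i\big)\le c\tau,$$
and every term is nonnegative. Since $p_0\ge1/2$, we get $|l_0|\le C\sqrt\tau$. Also $(l_+)_+^3\le6c\tau/p_+$ and $l_+\le\ln(1/p_+)$. Therefore
$$U+(U_x)_+^3\le C\tau/\rho,\qquad U_x\le\ln(C/\rho).\tag{A.16}$$

*Step 4 (the marginal rent vanishes).* By (A.16),
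$$\iint_{x<0}|x|\big(U+(U_x)_+^3\big)\,dx\,d\theta\le C\,\mathrm{FA}/\rho^4\to0.$$
Hölder's inequality gives
$$\int_{-1}^0(U_x)_+\,dx\le\Big(\int_{-1}^0|x|(U_x)_+^3\,dx\Big)^{1/3}\Big(\int_{-1}^0|x|^{-1/2}dx\Big)^{2/3}.$$
Average the inequality $U(0,\theta)\le U(x,\theta)+\int_{-1}^0(U_x)_+$ over $x\in[-1,-1/2]$. It follows that $\int U(0,\theta)\,d\theta\to0$.

Jensen's inequality on small intervals and squares, as in Step 3 of Appendix A.4, now shows that $U(0,\theta)$ and $U(-1/2,\theta)$ tend to zero uniformly on $3\le\theta\le6$.

*Step 5 (a type that needs too much slope).* Choose $X=o(1/\ln(1/\rho))$ such that $\mathrm{FR}=o(\rho^3X^2)$. By (A.16), $U\to0$ uniformly on $[0,X]\times[3,6]$.

We use convexity of $U+C(x^2+\theta^2)$ twice. Difference quotients in $\theta$ give $U_\theta\to0$ uniformly on $[0,X]\times[4,5]$. Comparison with $x=-1/2$ gives $U_x\ge-C$ there. On that rectangle, therefore,
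$$-C\le y_+\le\ln(C/\rho),\qquad y_-=-y_+/\lambda+o(1),\qquad p\cdot y=o(1).$$

By the choice of $X$, the rectangle contains a differentiability point with $\tau\ge1/2$. At that point, $\ln Z=c\tau-u+p\cdot y\ge c/3$. Since $y_-\le C$, we also have $Z\le1+o(1)+6\rho e^{y_+}$. Hence $e^{y_+}\ge a/\rho$, and (2.1) gives
$$c\Lambda\ge c\,\sigma(p,y)\ge e^{-y_-}-1\ge a\,\kappa^{-1/\lambda}\Lambda-1.$$
The last constant $a$ depends only on $c$ and $\lambda$. For small $\kappa$ this is a contradiction, which proves (3.2). In particular no Lipschitz rule is first-best, so $\Lambda_c=\infty$. ∎

## References

[1] M. Abreu. Kähler geometry of toric varieties and extremal metrics. *International Journal of Mathematics* 9, 1998.

[2] C. Boutilier. Eliciting forecasts from self-interested experts: scoring rules for decision makers. *AAMAS*, 2012.

[3] M. Braverman and S. Garg. The role of randomness and noise in strategic classification. *FORC*, 2020. arXiv:2005.08377.

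[4] I. Csiszár. I-divergence geometry of probability distributions and minimization problems. *Annals of Probability* 3, 1975.

[5] J. M. Danskin. *The Theory of Max-Min and Its Application to Weapons Allocation Problems.* Springer, 1967.

[6] C. Dwork, M. Hardt, T. Pitassi, O. Reingold and R. Zemel. Fairness through awareness. *ITCS*, 2012.

[7] A. Figalli, Y.-H. Kim and R. J. McCann. When is multidimensional screening a convex program? *Journal of Economic Theory* 146, 2011.

[8] V. Guillemin. Kaehler structures on toric varieties. *Journal of Differential Geometry* 40, 1994.

[9] M. Hardt, N. Megiddo, C. Papadimitriou and M. Wootters. Strategic classification. *ITCS*, 2016.

[10] L. Lovén, N. Do, H. Mehmood, D. K. Sah and S. Tarkoma. The behavioral credibility trilemma: when calibrated autonomy becomes impossible. arXiv:2605.25739, 2026.

[11] L. Lovén and S. Tarkoma. The endogeneity of miscalibration: impossibility and escape in scored reporting. arXiv:2605.07671, 2026.

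[12] E. Perez-Richet and V. Skreta. Score-based mechanisms. arXiv:2403.08031, 2024.

[13] J.-C. Rochet and P. Choné. Ironing, sweeping, and multidimensional screening. *Econometrica* 66, 1998.

[14] B. Trachtenberg and N. Rosenfeld. Strategic classification with non-linear classifiers. *NeurIPS*, 2025. arXiv:2505.23443.

[15] Z. Zuo and M. M. Khalili. Individual fairness in strategic classification. arXiv:2602.05084, 2026.
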